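\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal{A}}

\title{Sharp Average Run Length and Third-Order Optimality\\ for Multi-Sensor Slope Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mixture generalized likelihood ratio procedure of Cao, Xie and Gebraeel, which monitors $N$ Gaussian streams for the onset of a linear trend in an unknown subset of them. Its average run length (ARL) has been described by an informally derived formula, for $N$ proportional to the threshold and a window of polynomial length. We prove a new formula for the ARL, with relative error $O\{(\log\log \mathrm{ARL})^2/(\log \mathrm{ARL})^{1/2}\}$, and an exponential limit law at the same rate. For each mixing probability the bounds are uniform over all numbers of sensors and all windows, including an infinite window. It follows that the earlier formula is not asymptotically correct: it can err by an unbounded factor in either direction. For a fixed number of sensors we also show that the procedure is minimax up to a vanishing additive term, for every moment of the delay.
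\end{abstract}

\section{Introduction}

Engines, transformers and production lines are watched by many sensors at once, and wear often appears as a slow trend in the readings of a few of them. A monitoring rule for such a system can only be used once its threshold has been matched to a tolerable frequency of false alarms. This frequency is measured by the average run length (ARL). False alarms are rare and therefore costly to simulate, so a reliable formula for the ARL is needed.

For a jump in the mean of one stream, the ARL of the generalized likelihood ratio (GLR) rule was found by Siegmund and Venkatraman \cite{SV}. Xie and Siegmund \cite{XS} introduced a mixture statistic for many streams and approximated its ARL by the method of \cite{SYZ10,SYZ11}. Cao, Xie and Gebraeel \cite{CXG} adapted the statistic to a change of slope. Their main theorem is an ARL formula for the case where the threshold $b$ and the number of sensors $N$ grow in proportion and the window $w$ grows at most polynomially; its derivation is informal. For a single sequence, Fang and Siegmund \cite{FS} observed that the slope statistic is smooth in the change-point and rough in the current time. They approximated the false alarm probability over a finite horizon, treating the change-point as continuous, and sketched a proof. Concerning the delay, first-order optimality for trends and other non-stationary changes is treated in \cite{YKP,CXG,LTV}.

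In this paper we determine the ARL of the procedure of \cite{CXG}, with a complete proof and a rate of convergence (Theorem~\ref{thm:ARL}). The only requirement is that the ARL be large. No relation among $N$, $b$ and $w$ is imposed, so a single formula covers a fixed number of sensors, the proportional regime, and the regime where $N$ is much larger than $\log\mathrm{ARL}$. In the proportional regime it corrects the formula of \cite{CXG} (Corollary~\ref{cor:compare}). We then improve first-order optimality to optimality within an additive $o(1)$, and extend it to the higher moments of the delay, which \cite{CXG} left open for the GLR rule (Theorem~\ref{thm:opt}).

Several ingredients come from earlier work. Both local factors in our formula occur, for one sequence, in the argument of \cite{FS}. The representation of a maximum through the ratio of a maximum to a sum of likelihood ratios is that of Siegmund, Yakir and their coauthors \cite{SYZ10,DY}. Lemma~\ref{lem:interp} adapts Chatterjee's proof \cite{Ch} of the Sudakov--Fernique inequality, and the lower bound on the delay starts from an observation of Lai \cite{Lai}. The main new step is Lemma~\ref{lem:reduce}. It replaces the nonlinear $N$-sensor field by one Gaussian field, with an error that does not depend on $N$, and it needs no local limit theorem.

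Sections~\ref{sec:form} and \ref{sec:proc} describe the model and the stopping rules. Section~\ref{sec:theory} contains the results on the ARL, and Section~\ref{sec:opt} those on the delay. Section~\ref{sec:disc} discusses their limits. The proofs are in the appendices.

\section{Assumptions and formulation}\label{sec:form}

Sensor $n\in\{1,\dots,N\}$ reports $y_{n,1},y_{n,2},\dots$. All observations are independent and normal, and those of sensor $n$ have known variance $\sigma_n^2$. Under $\PP_\infty$ there is no change, and $y_{n,i}$ has known mean $\mu_n$. Under $\PP_\kappa^{\cA}$ a trend begins after time $\kappa\ge0$ at the sensors of a non-empty set $\cA$:
\[
\E_\kappa^{\cA}\{y_{n,i}\}=\mu_n+c_n(i-\kappa)^+,\qquad c_n\ne0\text{ exactly when }n\in\cA .
\]
The time $\kappa$, the set $\cA$ and the slopes $c_n$ are unknown. We write $\Delta^2=\sum_n c_n^2/\sigma_n^2$, and $\mathcal F_t$ for the $\sigma$-field of the data up to time $t$. Throughout, $Z$ is a standard normal variable with density $\phi$ and distribution function $\Phi$, and dots denote derivatives.

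\section{Detection procedures}\label{sec:proc}

A \emph{window} is a pair of integers $s=(k,t)$ with $k<t$. It consists of the times $k+1,\dots,t$ and has length $\tau=t-k$. Let $A_\tau=\sum_{i=1}^\tau i^2$, with $A_0=0$, and let $U_s\in\mathbb R^N$ have coordinates
\[
U_{n,s}=A_\tau^{-1/2}\sum_{i=k+1}^t(i-k)\,\frac{y_{n,i}-\mu_n}{\sigma_n}.
\]
Fix a mixing probability $p_0\in(0,1]$ and put
\[
g(x)=\log\bigl(1-p_0+p_0e^{x^2/2}\bigr),\qquad G(u)=\sum_{n=1}^Ng(u_n).
\]
For $w\in\{1,2,\dots\}\cup\{\infty\}$, the mixture GLR procedure is
\[
T_{b,w}=\inf\Bigl\{t\ge1:\ \max_{(t-w)^+\le k<t}G(U_{(k,t)})\ge b\Bigr\}.
\]
This is the rule $\widetilde T_2$ of \cite{CXG} when $w$ is finite, and the rule $T_2$ when $w=\infty$.

\section{Theoretical properties of the detection procedures}\label{sec:theory}

\noindent{\bf Average run length.} Under $\PP_\infty$ every window exceeds the threshold with the same probability
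\[
P_b=\PP\{g(Z_1)+\dots+g(Z_N)\ge b\},
\]
where the $Z_n$ are independent copies of $Z$. Let $\psi(\theta)=\log\E e^{\theta g(Z)}$. For $b>N\E g(Z)$ there is a unique $\theta\in(0,1)$ with $\dot\psi(\theta)=b/N$. Define $J$ and $a>0$ by
\[
J=\theta b-N\psi(\theta),\qquad a^2=N\theta^2\,\E\bigl\{\dot g(Z)^2e^{\theta g(Z)-\psi(\theta)}\bigr\}.
\]
In the notation of \cite{XS,CXG}, $a^2=2N\gamma(\theta)$. For $x,y>0$ let
\[
\chi_1(x)=\exp\Bigl\{-2\sum_{j\ge1}j^{-1}\Phi(-x\sqrt j/2)\Bigr\},\qquad \chi_2(y)=2\Phi(y/2)-1 .
\]
Thus $\chi_1(x)=x^2\nu(x)/2$, where $\nu\le1$ is the overshoot function of \cite{S85}. Finally, put
\begin{equation}\label{eq:lambda}
\xi_\tau(a)=\chi_1\Bigl(\frac{\sqrt3\,a}{\sqrt\tau}\Bigr)\chi_2\Bigl(\frac{\sqrt3\,a}{2\tau}\Bigr),\qquad
\Xi_w(a)=\sum_{\tau=1}^w\xi_\tau(a),\qquad \lambda=P_b\,\Xi_w(a).
\end{equation}

\begin{theorem}[ARL of $T_{b,w}$]\label{thm:ARL}
There is a constant $C$, depending only on $p_0$, with the following property. For every $N\ge1$, every $1\le w\le\infty$, and every $b>N\E g(Z)$ for which $a\ge C$,
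\begin{equation}\label{eq:main}
\bigl|\lambda\,\E_\infty\{T_{b,w}\}-1\bigr|+\sup_{x\ge0}\bigl|\PP_\infty\{\lambda T_{b,w}>x\}-e^{-x}\bigr|\le C\,\frac{(\log a)^2}{a},
\end{equation}
and $a^2/C\le\log\E_\infty\{T_{b,w}\}\le Ca^2$. The two conditions on $b$ hold automatically once $\E_\infty\{T_{b,w}\}$ exceeds a constant depending only on $p_0$.
\end{theorem}

The sum $\Xi_w(a)$ may be read as the number of effectively independent windows examined per unit time. The factor $\chi_1$ discounts neighbouring values of $t$, and $\chi_2$ discounts neighbouring values of $k$.

\begin{corollary}[Explicit forms]\label{cor:explicit}
As $a\to\infty$, $\Xi_w(a)\sim w$ if $w=o(a)$, and uniformly in $a\le w\le\infty$,
\begin{equation}\label{eq:Xi}
\Xi_w(a)=\sqrt{\frac{3}{8\pi}}\;a\log\frac{\min(w,a^2)}{a}+O(a).
\end{equation}
\begin{itemize}
\item[(i)] If $N\to\infty$ with $b/N>\E g(Z)$ fixed, then, uniformly in $w$,
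\begin{equation}\label{eq:prop}
\E_\infty\{T_{b,w}\}\sim\theta\,[2\pi N\ddot\psi(\theta)]^{1/2}\,e^{J}\big/\,\Xi_w(a).
\end{equation}
\item[(ii)] If $N$ is fixed, $b\to\infty$ and $b\le w\le\infty$, then
\[
\E_\infty\{T_{b,w}\}\sim\frac{4\sqrt\pi\;\Gamma(N/2)}{\sqrt3\;p_0^N}\cdot\frac{e^b}{b^{(N-1)/2}\log b}.
\]
\end{itemize}
\end{corollary}

For example, the unrestricted GLR rule for one stream ($N=1$, $p_0=1$) has ARL asymptotic to $4\pi e^b/(\sqrt3\log b)$. The logarithm appears because all dyadic ranges of window lengths between $a$ and $a^2$ cause false alarms at comparable rates.

\medskip
\noindent{\bf Comparison with the earlier formula.} After the substitution $y^2=2N/r$ in its integral, the approximation of \cite[Theorem 1]{CXG} is the right side of \eqref{eq:prop} with $\Xi_w(a)$ replaced by
\[
\Xi^\circ_w(a)=\int_{\sqrt{4/3}}^{\sqrt{4w/3}}\chi_1\bigl(a/\sqrt r\,\bigr)^2\,dr .
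\]
Call this approximation $\mathrm{ARL}^\circ$.

\begin{corollary}[Failure of the earlier formula]\label{cor:compare}
Let $N\to\infty$ with $b/N>\E g(Z)$ fixed. The ratio $\E_\infty\{T_{b,w}\}/\mathrm{ARL}^\circ$ tends to $0$ if $w\to\infty$ and $w=O(N)$. It tends to $\infty$ if $w/(N\log^2N)\to\infty$.
\end{corollary}

\begin{remark}[Source of the discrepancy]
The derivation in \cite{CXG} lets the correlation between windows fall off linearly in both $k$ and $t$. Lemma~\ref{lem:geom} shows that it falls off quadratically in $k$. The simulations in \cite{CXG} do not conflict with Corollary~\ref{cor:compare}. At their setting $N=100$, $p_0=0.3$, $w=200$, $b=46.3$, a rough numerical evaluation gives $a\approx5$ and values near $6$ for both $\Xi_w$ and $\Xi_w^\circ$.
\end{remark}

\section{Optimality}\label{sec:opt}

\noindent{\bf Criteria.} Let $\mathcal C(\gamma)$ be the class of stopping times with $\E_\infty\{T\}\ge\gamma$. For $m\ge1$ we use the moment versions of the criteria of Lorden and Pollak, as in \cite{CXG}:
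\begin{align*}
\mathrm{ESM}_m(T)&=\sup_{k\ge0}\operatorname{ess\,sup}\E_k^{\cA}\{[(T-k)^+]^m\mid\mathcal F_k\},\\
\mathrm{SM}_m(T)&=\sup_{k\ge0}\E_k^{\cA}\{(T-k)^m\mid T>k\}.
\end{align*}
They satisfy $\mathrm{SM}_m\le\mathrm{ESM}_m$.

\medskip
\noindent{\bf Third-order optimality.} First-order theory identifies the minimax delay as $j_\gamma+o(j_\gamma)$, where $j_\gamma=(6\log\gamma/\Delta^2)^{1/3}$. The next theorem identifies it up to an error that tends to zero. Define
\[
\mathcal D_m(x)=\sum_{j\ge0}\bigl[(j+1)^m-j^m\bigr]\,\Phi\bigl(x-\Delta\sqrt{A_j}\,\bigr).
\]

\begin{theorem}[Optimality of $T_{b,w}$]\label{thm:opt}
Fix $N$, $p_0$, the slopes and $m\ge1$, and let $\gamma\to\infty$. Suppose that $\liminf w/j_\gamma>1$, where $w=\infty$ is allowed, and that $\gamma\le\E_\infty\{T_{b,w}\}\le3\gamma$. Then both
\[
\mathrm{ESM}_m(T_{b,w})^{1/m}\qquad\text{and}\qquad\inf_{T\in\mathcal C(\gamma)}\mathrm{SM}_m(T)^{1/m}
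\]
are equal to
\[
\mathcal D_m\bigl(\sqrt{2\log\gamma}\,\bigr)^{1/m}+O\Bigl(\frac{\log\log\gamma}{\sqrt{\log\gamma}}\Bigr).
\]
\end{theorem}

By Theorem~\ref{thm:ARL}, the largest root $b$ of $\lambda=1/(2\gamma)$ meets the condition on the ARL when $\gamma$ is large. The infimum includes rules that know $\cA$ and the slopes. Hence, for both criteria, not knowing them costs a vanishing fraction of one observation.

\section{Discussion: dependence on $p_0$}\label{sec:disc}

Theorem~\ref{thm:ARL} is uniform in $N$, $b$ and $w$, but it makes no claim when $p_0\to0$. Its constant has not been optimized, and \eqref{eq:main} is not a numerical guarantee at an ARL of a few thousand. We also do not claim that its rate is the best possible. Lemma~\ref{lem:reduce} does not use the shape of the trend, so it is available for other signal profiles whose correlations are non-negative.

\appendix

\section{Proof of Theorem \ref{thm:ARL}: ARL}

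In this appendix the data follow $\PP_\infty$. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $p_0$. From Section~\ref{sub:reduce} on, $a$ exceeds a sufficiently large such constant, and
\[
L=12\sqrt{\log a},\qquad \bar w=\lceil a^{13}\rceil,\qquad t_0=\lceil a^{27}\rceil .
\]
We first find the probability of an alarm from windows of length at most $\bar w$ within a block of $t_0$ observations. We then show that longer windows are negligible, and join the blocks.

We use Bernstein's inequality in the following form \cite[Theorem 2.8.1]{V}. If $X_1,\dots,X_N$ are independent and $\E e^{|X_n|/\sigma}\le2$, then
\begin{equation}\label{eq:bern}
\PP\Bigl\{\Bigl|\sum_n(X_n-\E X_n)\Bigr|>C\sigma(\sqrt{Nx}+x)\Bigr\}\le2e^{-x},\qquad x>0.
\end{equation}

\subsection{One window}

Write $g(x)=x^2/2+\log p_0+h(x)$, where $h(x)=\log\{1+(p_0^{-1}-1)e^{-x^2/2}\}$. Then $0\le h\le\log(1/p_0)$, and $h$ and its derivatives decay faster than any power. The function $g$ is even, $g(0)=0$, and differentiation gives
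\[
p_0|x|\le|\dot g(x)|\le|x|,\qquad p_0\le\ddot g(x)\le C,\qquad |\dot g(x)^2-2g(x)|\le C .
\]
Let $\tP$ have density $e^{\theta G(u)-N\psi(\theta)}$ with respect to the standard normal law on $\mathbb R^N$. For a function $f$ of one variable, $\tE f$ means $\tE f(u_1)$. Let $Q$ be the standard normal law conditioned on $G\ge b$. Put
\[
v=1/(1-\theta),\qquad S=(N\tE\dot g^2)^{1/2}=a/\theta\ \ge a .
\]

\begin{lemma}\label{lem:tilt}
(i) $S^2\asymp Nv\asymp b$ and $J\asymp a^2$.

(ii) If $a\ge1$, then $ca^{-4}e^{-J}\le P_b\le e^{-J}$.

(iii) Suppose that $|f-\zeta g|\le C$ for some $\zeta\in[0,2]$. For $1\le x\le a$, outside a set of $Q$-probability at most $Ca^4e^{-x^2}$ we have $\sum_nf(u_n)=N\tE f+O(xS)$.
\end{lemma}

\begin{proof}
(i) Under $\tP$ the coordinates are independent, each with a density between $p_0$ and $1/p_0$ times that of $\mathcal N(0,v)$. Hence $\tE\dot g^2\asymp\tE g\asymp v$ and $\tE g^4\le Cv^4$. The events $\{g\le v/2\}$ and $\{g\ge v\}$ both have probability at least $c$, so $\ddot\psi(\theta)\asymp v^2$. These estimates hold for every $\theta\in[0,1)$. Therefore $J=N\int_0^\theta r\ddot\psi(r)\,dr\asymp N\theta^2v\asymp a^2$.

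(ii) We have $P_b=e^{-J}\,\tE\{e^{-\theta(G-b)};G\ge b\}$. It suffices to show that $\mathcal S=\{b\le G\le b+1/\theta\}$ has $\tP(\mathcal S)\ge ca^{-4}$.

Under $\tP$ the variable $(G-b)/(N\ddot\psi(\theta))^{1/2}$ has mean $0$, variance $1$ and fourth moment at most $C$. So $\{G\le b\}$ and $\{G\ge b\}$ both have probability at least some $c_0>0$. If $\tP(\mathcal S)\ge c_0/2$ we are done. Otherwise $\varphi=\min\{1,\theta(G-b)^+\}$ takes each of the values $0$ and $1$ with probability at least $c_0/2$, and its variance is at least $c$.

The Gaussian Poincar\'e inequality and the density bounds give a Poincar\'e inequality with constant $v/p_0^2$ for one coordinate, and hence, by tensorization, for $\tP$. On $\mathcal S$ we have $|\nabla G|^2\le|u|^2\le2G/p_0\le CS^2$. Thus
\[
c\le Cv\,\tE|\nabla\varphi|^2\le Cv\,\theta^2S^2\,\tP(\mathcal S)=Cva^2\,\tP(\mathcal S).
\]
Finally $v\le Ca^2$, because $v\le2$ when $\theta\le1/2$ and $a^2\asymp Nv$ otherwise.

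(iii) By (ii), $dQ/d\tP\le Ca^4e^{-\theta(G-b)}\mathbf 1\{G\ge b\}$. So $0\le G-b\le x^2/\theta\le xS$, except with $Q$-probability $Ca^4e^{-x^2}$. By Hoeffding's inequality, $\sum_n(f-\zeta g)(u_n)$ is within $Cx\sqrt N\le CxS$ of its $\tP$-mean, except with $\tP$-probability $2e^{-x^2}$. That exception has $Q$-probability at most $Ca^4e^{-x^2}$. Since $b=N\tE g$, the claim follows.
\end{proof}

\subsection{Reduction to one Gaussian field}\label{sub:reduce}

Let $(V_s)_{s\in D}$ be a centred Gaussian vector with unit variances and with correlations $\rho_{ss'}\in[0,1)$ for $s\ne s'$. Let $(U_s)_{s\in D}$, with $U_s\in\mathbb R^N$, consist of $N$ independent copies of it. Define
\[
M_D(\alpha)=\E\max_{s\in D}e^{\alpha V_s-\alpha^2/2}.
\]

\begin{lemma}\label{lem:reduce}
If $|D|\le a^{60}$, then
\[
M_D(a-CL)-\frac1a\ \le\ \frac{\PP\{\max_{s\in D}G(U_s)\ge b\}}{P_b}\ \le\ M_D(a+CL)+\frac1a .
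\]
\end{lemma}

\begin{proof}
Level sets of $G$ are Lebesgue null, so ties have probability zero. The middle term therefore equals $\sum_s\pi_s$, where
\[
\pi_s=\PP\{G(U_{s'})<G(U_s)\text{ for all }s'\ne s\mid G(U_s)\ge b\}.
\]
Fix $s$, and write $u=U_s$, $\rho=\rho_{ss'}$, $\delta=1-\rho$ and $U_{s'}=\rho u+e_{s'}$. Under the conditioning, $u$ has law $Q$. The family $(e_{s'})$ is independent of $u$, and $e_{s'}\sim\mathcal N(0,(1-\rho^2)I_N)$. We compare $\pi_s$ with the non-decreasing function
\[
\Theta_s(\alpha)=\PP\{V_{s'}-\rho_{ss'}V_s<\alpha(1-\rho_{ss'})\text{ for all }s'\ne s\}.
\]

\emph{Step 1: the drift.} Let $K_rf(x)=\E f(rx+\sqrt{1-r^2}Z)$. Gaussian integration by parts gives
\begin{equation}\label{eq:mehler}
\partial_rK_rf=xK_r\dot f-rK_r\ddot f=r^{-1}K_r(x\dot f-\ddot f).
\end{equation}
By the second form, $|K_rh-h|+|K_r\dot h-\dot h|\le C(1-r)$ for $r\ge1/2$. For $r<1/2$ this bound is trivial.

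Put $f_\rho=(g-K_\rho g)/\delta$. The quadratic part of $g$ contributes $(1+\rho)(x^2-1)/2$ to $f_\rho$, so $|f_\rho-(1+\rho)g|\le C$. Integration by parts also gives $\tE\{x\varphi-\dot\varphi\}=\theta\,\tE\{\dot g\varphi\}$. Take $\varphi=K_r\dot g$, use the first form in \eqref{eq:mehler}, and note that $N\theta\,\tE\dot g^2=aS$. We obtain
\[
N\tE f_\rho=aS\beta(\rho),\qquad\beta(\rho)=\frac1\delta\int_\rho^1\frac{\tE\{\dot g\,K_r\dot g\}}{\tE\dot g^2}\,dr .
\]
We have $|K_r\dot g-\dot g|\le(1-r)(|x|+C)$. Moreover $K_r\dot g$ is odd with derivative at least $rp_0$, so $\dot g\,K_r\dot g\ge rp_0\dot g^2$. Consequently
\begin{equation}\label{eq:beta}
|\beta(\rho)-1|\le C\delta,\qquad\beta(\rho)\ge p_0/2 .
\end{equation}
Apply Lemma~\ref{lem:tilt}(iii) with $x=L$ to $\dot g^2$ and to each $f_\rho$. Outside a set of $Q$-probability $C|D|a^4e^{-L^2}$,
\begin{equation}\label{eq:goodu}
|\nabla G(u)|=S+O(L),\qquad\sum_nf_\rho(u_n)=S\{a\beta(\rho)+O(L)\}\quad\text{for all }s'\ne s.
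\end{equation}

\emph{Step 2: the fluctuation.} Fix $u$ satisfying \eqref{eq:goodu}, so that $|u|\le CS$. With $e=e_{s'}$,
\[
G(U_{s'})-G(u)=\nabla G(u)\cdot e-\delta\sum_nf_\rho(u_n)+\mathcal E_1+\mathcal E_2 ,
\]
where $\mathcal E_1=\{\nabla G(\rho u)-\nabla G(u)\}\cdot e$, $\ \mathcal E_2=\sum_n(X_n-\E X_n)$, and
\[
X_n=g(\rho u_n+e_n)-g(\rho u_n)-\dot g(\rho u_n)e_n\in[0,Ce_n^2].
\]
The term $\mathcal E_1$ is centred normal with standard deviation at most $C\delta S$. To $\mathcal E_2$ we apply \eqref{eq:bern} with $\sigma=C\delta$ and $x=L^2$. Together these give $|\mathcal E_1|+|\mathcal E_2|\le C\delta LS$, except with probability $Ce^{-L^2}$.

Let $\eta_{s'}=\nabla G(u)\cdot e_{s'}/|\nabla G(u)|$. Whatever the value of $u\ne0$, the family $(\eta_{s'})$ has the law of $(V_{s'}-\rho_{ss'}V_s)$. In particular $|\eta_{s'}|\le2L\sqrt\delta$, except with probability $2e^{-L^2}$. Also $S/|\nabla G(u)|=1+O(L/a)$. So, outside an event of probability $\varepsilon=C|D|a^4e^{-L^2}$, for all $s'\ne s$,
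\begin{equation}\label{eq:lin}
\frac{G(U_{s'})-G(u)}{\delta\,|\nabla G(u)|}=\frac{\eta_{s'}}\delta-a\beta(\rho)+O(L),\qquad|\eta_{s'}|\le2L\sqrt\delta .
\end{equation}
If $\delta\le1/a$, then $a\beta(\rho)=a+O(1)$ by \eqref{eq:beta}. If $\delta>1/a$, then $\eta_{s'}/\delta\le2L\sqrt a=o(a)$. In that case $G(U_{s'})<G(u)$, by \eqref{eq:beta} and \eqref{eq:lin}, and also $\eta_{s'}<(a-CL)\delta$. The two cases together yield
\[
\Theta_s(a-CL)-\varepsilon\le\pi_s\le\Theta_s(a+CL)+\varepsilon .
\]

\emph{Step 3: summation.} Weighting by $e^{\alpha V_s-\alpha^2/2}$ shifts $V_{s'}$ by $\alpha\rho_{ss'}$. Splitting according to the position of the maximum therefore gives
\[
M_D(\alpha)=\sum_s\PP\{V_{s'}+\alpha\rho_{ss'}<V_s+\alpha\text{ for all }s'\ne s\}=\sum_s\E\,\Theta_s(\alpha+Z).
\]
Hence $\sum_s\Theta_s(\alpha)$ lies between $M_D(\alpha-2L)-|D|e^{-L^2}$ and $M_D(\alpha+2L)+|D|e^{-L^2}$. Since $e^{-L^2}=a^{-144}$, the errors add up to at most $Ca^{-20}$.
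\end{proof}

\subsection{The Gaussian field of ramps}

Extend the data to all integer times, and let $V_s=U_{1,s}$. For windows $s=(k,t)$ and $s'=(k',t')$ put
\[
d^2(s,s')=\Var(V_s-V_{s'})=2(1-\rho_{ss'}),\qquad d_\tau^2(s,s')=\frac{3(k-k')^2}{4\tau^2}+\frac{3|t-t'|}\tau .
\]

\begin{lemma}\label{lem:geom}
Let $s$ have length $\tau$.

(i) If $\epsilon\le c$ and both coordinates of $s'$ and of $s''$ are within $\epsilon\tau$ of those of $s$, then $d^2(s',s'')=\{1+O(\epsilon)\}\,d_\tau^2(s',s'')$.

(ii) For every $s'$, we have $\rho_{ss'}\ge0$ and $d^2(s,s')\ge c\min\{1,d_\tau^2(s,s')\}$.
\end{lemma}

\begin{proof}
Disjoint windows have $\rho=0$. Consider two windows that share $l\ge1$ time points, whose starts differ by $i\ge0$ and whose ends differ by $j\ge0$. Cut both at the earlier end, which leaves lengths $l$ and $l+i$. Let $l'\in\{l,l+i\}$ be the remaining length of the window that ended later. Then $\rho=\rho_1\rho_2$, where
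\[
\rho_1=\frac{A_l+il(l+1)/2}{(A_lA_{l+i})^{1/2}},\qquad\rho_2=\Bigl(\frac{A_{l'}}{A_{l'+j}}\Bigr)^{1/2}.
\]
Using $A_{l+i}=A_l+il(l+1)+i^2l+A_i$, we get
\[
1-\rho_1^2=\frac{i^2\,l(l-1)/(4l+2)+A_i}{A_{l+i}},\qquad1-\rho_2^2=\frac{\sum_{r=1}^j(l'+r)^2}{A_{l'+j}} .
\]

In (i) we may assume $s'\ne s''$, which forces $1/\tau\le\epsilon$. Then $l,l'=\tau\{1+O(\epsilon)\}$, $\ i,j\le2\epsilon\tau$ and $A_i\le i^3$. So the two expressions equal $3i^2/(4\tau^2)$ and $3j/\tau$, up to factors $1+O(\epsilon)$. Both are $O(\epsilon)$, and hence $2(1-\rho)$ is their sum up to another such factor.

For (ii), the same expressions give $1-\rho_1^2\ge ci^2/(l+i)^2$ and $1-\rho_2^2\ge j/(l'+j)$. Since $l\le\tau$ and $l'\le\tau+i$,
\[
d^2\ge1-\rho^2\ge c\max\Bigl\{\frac{i^2}{(\tau+i)^2},\ \frac{j}{\tau+i+j}\Bigr\}.
\]
The claim follows on treating $i\ge\tau$ and $i<\tau$ separately.
\end{proof}

For a family $y=(y_i)$ let $F(y)=\max_ie^{y_i}/\sum_ie^{y_i}$.

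\begin{lemma}\label{lem:interp}
Let $Y,Y'$ be Gaussian vectors of the same finite dimension. Suppose that, for all $i,j$,
\[
|\E Y_i-\E Y_i'|\le\epsilon,\qquad 0\le\epsilon_{ij}:=\Var(Y_i'-Y_j')-\Var(Y_i-Y_j)\le\epsilon .
\]
Then $\E F(Y')\ge e^{-3\epsilon}\,\E F(Y)$.
\end{lemma}

\begin{proof}
Moving each coordinate by at most $\epsilon$ changes $F$ by a factor of at most $e^{2\epsilon}$. At this cost, let $Y$ and $Y'$ have the same mean $\mu$, and take them independent.

For $\zeta\ge1$ let $F_\zeta(y)=(\sum_ie^{\zeta y_i})^{1/\zeta}/\sum_ie^{y_i}$. Let $p_i\propto e^{\zeta y_i}$ and $q_i\propto e^{y_i}$ be probability vectors. For $i\ne j$,
\[
\partial_{ij}F_\zeta=F_\zeta\,\{(p_i-q_i)(p_j-q_j)-\zeta p_ip_j+q_iq_j\}\le2q_iq_jF_\zeta .
\]
Also $\sum_j\partial_{ij}F_\zeta=0$, because adding a constant to all coordinates leaves $F_\zeta$ unchanged. Set $Y(r)=\mu+\sqrt{1-r}\,(Y-\mu)+\sqrt r\,(Y'-\mu)$. Gaussian integration by parts gives
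\[
\frac d{dr}\E F_\zeta(Y(r))=-\frac14\sum_{i\ne j}\epsilon_{ij}\,\E\,\partial_{ij}F_\zeta(Y(r))\ge-\frac\epsilon2\,\E F_\zeta(Y(r)).
\]
Integrate over $r$ and let $\zeta\to\infty$.
\end{proof}

Let $(W_j)_{j\in\mathbb Z}$ be a two-sided standard Gaussian random walk with $W_0=0$, independent of $Z$. With $y=\sqrt3\alpha/(2\tau)$ and $x=\alpha\sqrt{3/\tau}$, define
\[
Y^{\alpha,\tau}_{i,j}=(yiZ-y^2i^2/2)+(xW_j-x^2|j|/2),\qquad(i,j)\in\mathbb Z^2 .
\]
Its increments have variance $\alpha^2d_\tau^2$. We need the identity
\begin{equation}\label{eq:DY}
\E F(Y^{\alpha,\tau})=\xi_\tau(\alpha),
\end{equation}
which is a case of the formula of Dieker and Yakir \cite{DY}. Here is a short proof. The functional $F$ factors over the two independent terms. Let $(Y_i)_{i\in\mathbb Z}$ be either term. Under the weight $e^{Y_l}$, the process $(Y_i-Y_l)_i$ has the original law of $(Y_{i-l})_i$. Hence
\[
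\E F(Y)=\sum_l\E\Bigl\{\frac{e^{Y_{-l}}}{\sum_ie^{Y_i}};\ \arg\max Y=0\Bigr\}=\PP\{\arg\max Y=0\}.
\]
For the first term this probability is $\PP\{|Z|<y/2\}=\chi_2(y)$. For the second it is $\chi_1(x)$, since a random walk $(Y_j)_{j\ge1}$ stays negative with probability $\exp\{-\sum_jj^{-1}\PP(Y_j\ge0)\}$; see \cite[Chapter VIII]{S85}. This proves \eqref{eq:DY}.

The function $\chi_2$ is increasing and concave with $\chi_2(0)=0$. Also
\[
0\le x\,\frac{d}{dx}\log\chi_1(x)=x\sum_{j\ge1}j^{-1/2}\phi(x\sqrt j/2)\le2,
\]
by comparison with an integral. Together with $\nu\le1$, these facts show that $\xi_\tau(a)$ decreases in $\tau$ and that, for $|\epsilon|\le1/2$,
\begin{equation}\label{eq:xi}
\xi_\tau(a(1+\epsilon))=\{1+O(|\epsilon|)\}\,\xi_\tau(a),\qquad\xi_\tau(a)\le Ca^3/\tau^2,\qquad\xi_1(a)\ge1/2 .
\end{equation}

\begin{lemma}\label{lem:M}
Let $1\le w_0\le\bar w$ and $D=\{(k,t):0\le k<t\le t_0,\ t-k\le w_0\}$. If $\alpha=a+O(L)$, then
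\[
M_D(\alpha)=t_0\,\Xi_{w_0}(a)\,\{1+O(L^3/a)\}.
\]
\end{lemma}

\begin{proof}
Let $D'=\{(k,t):-t_0\le k<t\le2t_0\}$, so that $|D'|\le a^{60}$. Put
\[
Y^s_{s'}=\alpha(V_{s'}-V_s)-\alpha^2d^2(s,s')/2 .
\]
In the definition of $M_D$, multiply and divide by $\sum_{s\in D'}e^{\alpha V_s}$, and change measure in each term. This gives
\begin{equation}\label{eq:MS}
M_D(\alpha)=\sum_{s\in D'}\E\,\frac{\max_{s'\in D}\exp(Y^s_{s'})}{\sum_{s'\in D'}\exp(Y^s_{s'})}.
\end{equation}

\emph{Localization.} Let $R=C_1L$, with $C_1$ a large constant, and let $\epsilon=R/a$. For $s=(k,t)$ of length $\tau$ let
\[
B_s=\{(k+i,t+j):\ |i|\le\epsilon\tau,\ |j|\le\epsilon^2\tau\}.
\]
If $s'\notin B_s$, Lemma~\ref{lem:geom}(ii) gives $\E\exp(Y^s_{s'}/2)=e^{-\alpha^2d^2(s,s')/8}\le e^{-cR^2}\le a^{-200}$.

Delete the indices outside $B_s$ from the $s$th ratio in \eqref{eq:MS}, reading an empty maximum as $0$. The ratio stays in $[0,1]$, and its denominator keeps the term $\exp(Y_s^s)=1$. So the ratio changes by at most
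\begin{equation}\label{eq:delete}
\min\Bigl\{1,\sum_{s'\notin B_s}\exp(Y^s_{s'})\Bigr\}\le\sum_{s'\notin B_s}\exp(Y^s_{s'}/2),
\end{equation}
whose mean is at most $a^{-140}$. If $B_s$ meets $D$, then $\tau(1-2\epsilon)\le w_0$ and $B_s\subset D'$. Writing $F_s=\E F(Y^s|_{B_s})$, we conclude that
\begin{equation}\label{eq:sandwich}
\sum_{s:\,B_s\subset D}F_s-a^{-80}\ \le\ M_D(\alpha)\ \le\sum_{s:\,B_s\cap D\ne\emptyset}F_s+a^{-80}.
\end{equation}

\emph{Evaluation of $F_s$.} On $B_s\times B_s$ we have $a^2d_\tau^2\le CR^2$. By Lemma~\ref{lem:geom}(i), we also have $\alpha_-^2d_\tau^2\le\alpha^2d^2\le\alpha_+^2d_\tau^2$ there, with $\alpha_\pm=a(1\pm C\epsilon)$. So the means and the increment variances of $Y^s$ differ from those of $Y^{\alpha_\pm,\tau}$ by at most $C\epsilon R^2$, and the variances are ordered. Two applications of Lemma~\ref{lem:interp} give
\[
e^{-C\epsilon R^2}\,\E F(Y^{\alpha_-,\tau}|_{B_s-s})\le F_s\le e^{C\epsilon R^2}\,\E F(Y^{\alpha_+,\tau}|_{B_s-s}).
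\]
As in \eqref{eq:delete}, removing the restriction to $B_s-s$ changes these expectations by at most
\[
\sum_{s'\in\mathbb Z^2\setminus B_s}e^{-\alpha_\pm^2d_\tau^2(s,s')/8}\le C\tau^2e^{-cR^2}\le a^{-140},\qquad\tau\le2\bar w .
\]
By \eqref{eq:DY} and \eqref{eq:xi}, $F_s=\xi_\tau(a)\{1+O(L^3/a)\}+O(a^{-140})$.

\emph{Counting.} For each $\tau\le w_-:=w_0-\lfloor2\epsilon w_0\rfloor$, the left sum in \eqref{eq:sandwich} contains at least $t_0-C\bar w$ windows of length $\tau$. The right sum contains only lengths $\tau\le w_+:=\lfloor w_0/(1-2\epsilon)\rfloor$, each at most $t_0+C\bar w$ times. Since $\xi_\tau$ decreases in $\tau$ and $w_\pm=w_0\{1+O(\epsilon)\}$, we have $\Xi_{w_\pm}(a)=\Xi_{w_0}(a)\{1+O(\epsilon)\}$. The additive errors are negligible because $\Xi_{w_0}(a)\ge1/2$.
\end{proof}

\subsection{Long windows}

\begin{lemma}\label{lem:long}
For every integer $t_1\ge1$,
\[
\PP\{G(U_{(k,t)})\ge b\text{ for some }0\le k<t\le t_1\text{ with }t-k>\bar w\}\le Ct_1P_b/a .
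\]
\end{lemma}

\begin{proof}
Let $\mathcal R$ be the set of windows whose length is in $(l,2l]$ and whose end lies in a given set of $l$ consecutive integers. By Lemma~\ref{lem:geom}(i) and $d^2\le2$, we have $d^2(s,s')\le C|s-s'|/l$ on $\mathcal R$. So for $r\le1$ the set $\mathcal R$ has an $r$-net, in the metric $d$, with at most $Cr^{-4}$ points.

Since $|g(x)-g(x')|\le|x-x'|(|x|+|x'|)$, inequality \eqref{eq:bern} applies to the centred sum $G(U_s)-G(U_{s'})$ with $\sigma=Cd(s,s')$. Take nets of radii $2^{-i}a^{-2}$, $i\ge0$; they eventually equal $\mathcal R$. For $i\ge1$, link each point of net $i$ to a nearest point of net $i-1$, and apply \eqref{eq:bern} to the link with $x=J+4i$. The probability that some link violates its bound is at most
\[
\sum_{i\ge1}Ca^8\,16^ie^{-J-4i}\le Ca^8e^{-J}.
\]
If none does, then, because $J\asymp a^2$, the maximum of $G(U_s)$ over $\mathcal R$ exceeds its maximum over net $0$ by at most
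\[
Ca^{-2}(a\sqrt N+a^2)\le CS/a=C/\theta .
\]
Chernoff's bound gives $\PP\{G(U_s)\ge b-C/\theta\}\le e^{C-J}$, and net $0$ has at most $Ca^8$ points. With Lemma~\ref{lem:tilt}(ii), we get
\[
\PP\Bigl\{\max_{s\in\mathcal R}G(U_s)\ge b\Bigr\}\le Ca^8e^{-J}\le Ca^{12}P_b .
\]
The windows in the statement are covered by $\sum_{j\ge0:\,2^j\bar w<t_1}\lceil t_1/(2^j\bar w)\rceil\le4t_1/\bar w$ such sets.
\end{proof}

\subsection{Completion of the proof}

Write $T=T_{b,w}$ and $w_0=\min(w,\bar w)$, and let $D$ be as in Lemma~\ref{lem:M}. By \eqref{eq:xi}, $1/2\le\Xi_w(a)\le Ca^3$ and $\Xi_w(a)-\Xi_{w_0}(a)\le Ca^{-10}$. Lemma~\ref{lem:geom}(ii) shows that Lemma~\ref{lem:reduce} applies to $D$. Combining it with Lemma~\ref{lem:M} gives
\begin{equation}\label{eq:q}
q:=\PP\Bigl\{\max_{s\in D}G(U_s)\ge b\Bigr\}=t_0\lambda\,\{1+O(L^3/a)\}.
\end{equation}
In particular $ct_0P_b\le q\le Ca^{30}e^{-J}\le1/a$.

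Divide time into consecutive blocks of length $t_0$. Let $I$ be the index of the first block that contains a window $s$ of length at most $w_0$ with $G(U_s)\ge b$. The blocks are independent, so $I$ is geometric with parameter $q$. Clearly $T\le t_0I$.

Suppose that $T\le jt_0$ and $I>j$. The alarm then comes either from a window longer than $\bar w$, or from one of at most $j\bar w^2$ shorter windows that cross a block boundary. By Lemma~\ref{lem:long} and $\bar w^2\le Ct_0/a$, this has probability at most $Cjt_0P_b/a$. Therefore
\begin{equation}\label{eq:geom}
0\le(1-q)^j-\PP\{T>jt_0\}\le\min\{Cjq/a,\ e^{-jq}\},\qquad j\ge0 .
\end{equation}
Split the range of $j$ at $(\log a)/q$. This shows that the right side of \eqref{eq:geom} is at most $C(\log a)/a$ for each $j$, and that its sum over $j$ is at most $C(\log a)^2/(aq)$. Hence
\[
\frac{\E T}{t_0}=\sum_{j\ge0}\PP\{T>jt_0\}+O(1)=\frac1q\Bigl\{1+O\Bigl(\frac{(\log a)^2}a\Bigr)\Bigr\}.
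\]
With \eqref{eq:q}, this bounds the first term of \eqref{eq:main}. For the second term, place $x/\lambda$ between consecutive multiples of $t_0$. Then \eqref{eq:q} and \eqref{eq:geom} give, uniformly in $x\ge0$,
\[
\PP\{\lambda T>x\}=e^{-x\{1+O(L^3/a)\}}+O\{(\log a)/a\}=e^{-x}+O(L^3/a).
\]
Next, Lemma~\ref{lem:tilt} yields $\log\E T=J+O(\log a)\asymp a^2$.

Finally, suppose that $b\le N\E g(Z)$ or $a<C$, where $C\ge1$ is the constant of the theorem. As a function of $\theta$, $a$ is continuous and tends to $0$ and $\infty$ at the two ends of $(0,1)$. So some threshold $b'>b$ has $a=C$. Windows of length one are independent, and hence $\E T\le1/P_b\le1/P_{b'}$. By Lemma~\ref{lem:tilt}, this is bounded in terms of $p_0$ alone. \qed

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:explicit}]
If $w=o(a)$, then $\xi_w(a)\to1$, and so $\Xi_w(a)\sim w$. Let $w\ge a$. The terms with $\tau\le a$ sum to $O(a)$, and by \eqref{eq:xi} so do those with $\tau>a^2$. In between, use $\chi_2(y)=y/\sqrt{2\pi}+O(y^3)$ and $1-\chi_1(x)\le Cx^{-2}$; the latter follows from Chebyshev's inequality. They give
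\[
\xi_\tau(a)=\sqrt{\frac3{8\pi}}\,\frac a\tau+O\Bigl(\frac{a^3}{\tau^3}+\frac1a\Bigr).
\]
Summing over $a<\tau\le\min(w,a^2)$ proves \eqref{eq:Xi}.

(i) Here $\theta\in(0,1)$ is fixed and $g(Z)$ is non-lattice. The Bahadur--Rao theorem \cite{BR} then states that $P_b\sim e^{-J}/\{\theta[2\pi N\ddot\psi(\theta)]^{1/2}\}$. Apply Theorem~\ref{thm:ARL}.

(ii) Here $\theta\to1$. Since $\dot g^2-2g$ is bounded, $a^2=\theta^2\{2b+O(N)\}\sim2b$. So \eqref{eq:Xi} gives $\Xi_w(a)\sim\frac14(3b/\pi)^{1/2}\log b$.

Let $u$ be standard normal in $\mathbb R^N$, and let $\epsilon>0$. The event $\{G(u)\ge b\}$ contains $\{|u|^2/2\ge b-N\log p_0\}$, and is contained in
\[
\{|u|^2/2\ge b-N\log p_0-\epsilon\}\ \cup\ \Bigl\{|u|^2/2\ge b,\ \sum_nh(u_n)>\epsilon\Bigr\}.
\]
On the last event some coordinate of $u/|u|$ is $O(b^{-1/2})$. Direction and length are independent, so this event has probability $o(\PP\{|u|^2/2\ge b\})$. The variable $|u|^2/2$ has a gamma distribution with shape $N/2$. Letting $\epsilon\to0$, we obtain
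\begin{equation}\label{eq:Pb}
P_b\sim p_0^N\,b^{N/2-1}e^{-b}/\Gamma(N/2).
\end{equation}
Theorem~\ref{thm:ARL} now gives the result.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:compare}]
By \eqref{eq:prop}, the ratio is asymptotic to $\Xi_w^\circ/\Xi_w$, and $a^2$ is a constant multiple of $N$. Since $\chi_1$ and $\chi_2$ are increasing and at most $1$, for large $w$ and $a$ we have
\[
c\min(\sqrt w,a^2)\le\Xi_w^\circ\le2\sqrt w,\qquad\Xi_w\ge c\min(w,a).
\]
For $w\le a^{3/2}$ the ratio is therefore $O(w^{-1/2}+a^{-1/4})$. For $a^{3/2}\le w=O(a^2)$ it is $O(1/\log a)$, by \eqref{eq:Xi}. This proves the first claim. The second follows from the lower bound on $\Xi_w^\circ$ and from $\Xi_w\le Ca\log a$.
\end{proof}

\section{Proof of Theorem \ref{thm:opt}: optimality}

Constants may now depend on all the fixed parameters. Put $x_\gamma=\sqrt{2\log\gamma}$, $\ \epsilon_\gamma=(\log\log\gamma)/\sqrt{\log\gamma}$ and $\Delta_j=\Delta\sqrt{A_j}$. Since $\sqrt{A_j}\le j(j+1)/2$, we have $\Delta_{j+1}-\Delta_j\ge\Delta$. Also $\Delta_j\sim x_\gamma(j/j_\gamma)^{3/2}$ as $j\to\infty$.

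It follows that, uniformly for $|x-x_\gamma|\le1$,
\[
\mathcal D_m(x)\sim j_\gamma^m,\qquad\dot{\mathcal D}_m(x)=\sum_{j\ge0}[(j+1)^m-j^m]\,\phi(x-\Delta_j)=O(j_\gamma^{m-1}).
\]
Indeed, the terms with $j>2j_\gamma$ are negligible, and $\sum_j\phi(x-\Delta_j)$ is bounded because the $\Delta_j$ are separated. So $\mathcal D_m^{1/m}$ has a bounded derivative on this interval. As $\mathrm{SM}_m\le\mathrm{ESM}_m$ and $T_{b,w}\in\mathcal C(\gamma)$, it suffices to find $x_\pm=x_\gamma+O(\epsilon_\gamma)$ such that
\begin{equation}\label{eq:two}
\mathrm{ESM}_m(T_{b,w})\le\mathcal D_m(x_+)+O(\epsilon_\gamma),\qquad\inf_{T\in\mathcal C(\gamma)}\mathrm{SM}_m(T)\ge\mathcal D_m(x_-)-O(\epsilon_\gamma).
\end{equation}

\emph{Upper bound.} Theorem~\ref{thm:ARL}, \eqref{eq:Pb} and $1/2\le\Xi_w(a)\le Ca^3$ show that $b=\log\gamma+O(\log\log\gamma)$, uniformly in $w$. Set $x_+=(2b-2N\log p_0)^{1/2}$, which is $x_\gamma+O(\epsilon_\gamma)$. Because $G(u)\ge|u|^2/2+N\log p_0$, a window $s$ of length at most $w$ causes an alarm whenever
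\[
\Delta^{-1}\sum_n(c_n/\sigma_n)\,U_{n,s}\ge x_+ .
\]
Under $\PP_k^{\cA}$ and for $s=(k,k+j)$, the left side is $\mathcal N(\Delta_j,1)$ and independent of $\mathcal F_k$. Thus
\[
\PP_k^{\cA}\{T_{b,w}>k+j\mid\mathcal F_k\}\le\Phi(x_+-\Delta_j),\qquad1\le j\le w .
\]
For $j>w$ use $s=(k+j-w,k+j)$. The mean is then at least $\Delta_w+\Delta(j-w)$, and the bound becomes $\Phi(x_+-\Delta_w-\Delta(j-w))$. The condition on $w$ gives $\Delta_w-x_+\ge cw^{3/2}$.

Multiply these bounds by $(j+1)^m-j^m$ and sum. The terms with $j>w$ contribute $O(\epsilon_\gamma)$, and the term with $j=0$ is at most $1=\Phi(x_+)+O(\epsilon_\gamma)$. This proves the first half of \eqref{eq:two}.

\emph{Lower bound.} Let $T\in\mathcal C(\gamma)$ and $l=\lceil\log\gamma\rceil$. As in \cite{Lai}, there is a $k$ such that $\PP_\infty\{T>k\}>0$ and
\[
\PP_\infty\{T\le k+l\mid T>k\}\le l/\gamma .
\]
Otherwise $\PP_\infty\{T>il\}<(1-l/\gamma)^i$ for all $i\ge1$, which would give $\E_\infty\{T\}<\gamma$. Define $x_-$ by $\Phi(-x_-)=l/\gamma$, so that $x_-=x_\gamma+O(\epsilon_\gamma)$.

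Condition both $\PP_k^{\cA}$ and $\PP_\infty$ on $\{T>k\}\in\mathcal F_k$. Their likelihood ratio on $\mathcal F_{k+j}$ is $\exp(\Delta_jZ'-\Delta_j^2/2)$, where $Z'$ is standard normal under the second measure. For $1\le j\le l$ the event $\{T\le k+j\}$ is a test of level at most $\Phi(-x_-)$. The Neyman--Pearson lemma gives
\[
\PP_k^{\cA}\{T>k+j\mid T>k\}\ge\Phi(x_--\Delta_j),
\]
and this is trivially true for $j=0$. Multiply by $(j+1)^m-j^m$ and sum over $0\le j\le l$. The omitted terms of $\mathcal D_m(x_-)$ total $O(\epsilon_\gamma)$, because $l/j_\gamma\to\infty$. The resulting bound does not depend on $T$, and it is the second half of \eqref{eq:two}. \qed

\end{document}
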